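\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Obs}{\mathcal{A}}
\newcommand{\Ran}{\RR_{\mathrm{an}}}
\newcommand{\Rae}{\RR_{\mathrm{an,exp}}}
\newcommand{\ress}{r_{\mathrm{ess}}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Tame If and Only If Forgetful:\\
Spectral Collapse and Definability in Continuous State Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

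\begin{document}
\maketitle

\begin{abstract}
The Semantic Characterization Theorem of Wyss asserts that a continuous state
machine with a compact, ergodic transfer operator has o-minimally definable
spectral basins, and that spectral collapse and logical tameness are
equivalent. We show that the first assertion fails even for a semialgebraic
kernel, and that its hypotheses exclude machines that sample tokens. We then
prove an exact equivalence for analytic token-sampling machines, assuming
neither ergodicity nor compactness of the operator. The spectrum collapses if
and only if the machine forgets its initial state exponentially fast, and this
happens if and only if the basins of the machine and of all its passive
extensions are definable in $\Ran$ or, equivalently, in $\Rae$. A further
equivalent condition allows arbitrary o-minimal structures. In the tame case
there are $O(\log^d(1/\epsilon))$ independent modes above level $\epsilon$, and
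the interface between two real such modes has area $O(\log(1/\epsilon))$. Both
orders are optimal in every dimension $d\ge2$.
\end{abstract}

\section{Introduction}

A language model moves a point through a continuous state space, while its
behavior is usually described in discrete terms. When does the dynamics justify
such a description? Wyss \cite{Wyss} proposed comparing two kinds of
finiteness. The first is \emph{spectral collapse}: finitely many eigenfunctions
of the transfer operator govern the long run. The second is \emph{logical
tameness}: the regions on which the individual eigenfunctions dominate, called
spectral basins, are definable in an o-minimal structure. The Semantic
Characterization Theorem (SCT) \cite[Theorem 3.2]{Wyss} states that both hold,
and are equivalent, when the chain is ergodic and its transfer operator is
compact on $L^2$.

That statement has two defects. Its hypotheses do not imply definability of the
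basins, even if the transition density is continuous, positive and
semialgebraic. Also, they never hold for a stochastic machine that draws a
token from a softmax and feeds it back. A correct theorem therefore needs
different hypotheses.

We work with token-sampling machines whose update maps are analytic, and we let
the transfer operator act on differentiable functions. No spectral or ergodic
hypothesis is then needed. Collapse and tameness may each hold or fail, and we
prove that they hold together or fail together. Both are decided by the
\emph{memory rate} $\theta$, the worst-case exponential growth rate of a
perturbation of the initial state. The threshold is $\theta<1$, and the
critical case $\theta=1$ falls on the wild side.

The passage from $\theta<1$ to collapse and tameness rests on the classical
theory of analytic transfer operators. Our main contribution is the converse:
\emph{definability forces contraction}. We also replace the assertion that
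basin boundaries are null sets by a sharp bound on the area of each interface.

Section~\ref{sec:prelim} sets up the machines. Section~\ref{sec:main} states and
proves the theorem. Section~\ref{sec:examples} contains the counterexample to
the original SCT and examples showing sharpness. Section~\ref{sec:related}
describes earlier work, and Section~\ref{sec:discussion} gives consequences and
open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Sampling Machines}

A function is \emph{analytic on} a compact set if it is real-analytic on a
neighborhood of that set.

\begin{definition}[Sampling machine]\label{def:machine}
A \emph{sampling machine} $\CC$ over a finite vocabulary $\XX$ consists of
\begin{itemize}[nosep]
\item a compact convex semialgebraic set $M\subset\RR^d$ with nonempty interior;
\item analytic maps $T_x:M\to\inte M$, for $x\in\XX$;
\item analytic functions $p_x:M\to(0,1]$, for $x\in\XX$, with $\sum_xp_x=1$.
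\end{itemize}
In state $s$ it emits $x$ with probability $p_x(s)$ and moves to $T_x(s)$. Its
\emph{transfer operator} is $Pf=\sum_xp_x\cdot(f\circ T_x)$. We put
$p_*=\min_{x,s}p_x(s)>0$.
\end{definition}

This is a continuous state machine in the sense of \cite{Wyss} whose policy
returns the one-hot vector of the sampled token. Deterministic dynamics is the
case $|\XX|=1$.

For a word $w=x_1\cdots x_n$, write $T_w=T_{x_n}\circ\dots\circ T_{x_1}$ and
$p_w=\prod_{j=1}^np_{x_j}\circ T_{x_1\cdots x_{j-1}}$. Different words may give
the same map. Let $\FF_n$ be the set of distinct maps $T_w:M\to M$ with
$|w|=n$. Then
\begin{equation}\label{eq:iterate}
P^nf=\sum_{F\in\FF_n}q_F\cdot(f\circ F),\qquad
q_F=\sum_{|w|=n,\ T_w=F}p_w\ \ge\ p_*^n .
\end{equation}

\begin{definition}[Memory rate]
The numbers $L_n=\max_{|w|=n}\sup_M\|DT_w\|$ are submultiplicative. The
\emph{memory rate} is $\theta=\lim_nL_n^{1/n}=\inf_{n\ge1}L_n^{1/n}$.
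\end{definition}

\begin{example}
The maps $T_x(s)=\tanh(As+b_x)$ on $[-1,1]^d$, with softmax probabilities, form
a sampling machine with $\theta\le\|A\|$. A model with context window $\ell$,
token embeddings $e_x$ and analytic logits is a sampling machine with
$T_x(s_1,\dots,s_\ell)=(s_2,\dots,s_\ell,e_x)$ and $\theta=0$. In this case $M$
is a product of balls of radii $R_1>\dots>R_\ell>\max_x|e_x|$.
\end{example}

\begin{definition}[Passive extensions and the pair machine]
A \emph{passive extension} of $\CC$ is a sampling machine on a product
$M\times Y$, with probabilities $p_x(s)$ and maps
\[
(s,y)\mapsto\bigl(T_x(s),S_x(s,y)\bigr),\qquad
\max_x\sup_{M\times Y}\|D_yS_x\|<1 .
\]
We count $\CC$ as a passive extension of itself. The \emph{pair machine} has
state space $M\times M$, probabilities $p_x(s)$ and maps
$(s,s')\mapsto(T_x(s),T_x(s'))$.
\end{definition}

A passive extension adds leaky registers that observe the machine without
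changing its output. The pair machine runs two initial states through the same
text.

\subsection{Modes, Basins and Forecasts}

Let $C^k(M)$ be the space of complex $C^k$ functions on $\inte M$ whose
derivatives of order at most $k$ extend continuously to $M$, with norm
$\sum_{j\le k}\sup\|D^jf\|$. Since $M$ is convex, polynomials are dense in
$C^k(M)$ and the inclusion $C^k\subset C^{k-1}$ is compact. The operator $P$ is
bounded on $C^k(M)$, with essential spectral radius
\[
\ress(k)=\lim_{n\to\infty}
\Bigl(\inf_{R\text{ compact}}\|P^n-R\|_{C^k\to C^k}\Bigr)^{1/n}.
\]
Outside the closed disc of this radius, the spectrum consists of isolated
eigenvalues of finite algebraic multiplicity.

\begin{definition}[Modes and basins]
A \emph{mode} is a nonzero $\phi\in\bigcap_kC^k(M)$ with $P\phi=\lambda\phi$ for
some $\lambda\ne0$. The \emph{spectral basins} of a finite list of modes
$\phi_1,\dots,\phi_r$ are the sets $B_i=\{s:\arg\max_j|\phi_j(s)|=i\}$, with
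ties going to the least index.
\end{definition}

\begin{definition}[Forecast]
The \emph{forecast} of an analytic observable $g:M\to\RR$ is its discounted
expected value
\[
V_g(\beta,s)=\sum_{n\ge0}\beta^nP^ng(s),\qquad
\beta\in\mathbb C,\ |\beta|\le\tfrac12,\ s\in M .
\]
\end{definition}

For compact convex $K\subset\RR^d$, let $K_\rho$ be the convex open set
$\{z\in\mathbb C^d:\dist(z,K)<\rho\}$. We write $H^\infty(\Omega)$ for the
bounded holomorphic functions on $\Omega$ and $\|\cdot\|_\Omega$ for the
supremum norm. Fix $\rho_0>0$ such that all $T_x$ and $p_x$ are holomorphic on
$M_{2\rho_0}$. Let $\Obs$ be the real Banach space of those
$g\in H^\infty(M_{\rho_0})$ that are real on $M$.

\subsection{Assumptions and Quoted Results}

We assume nothing beyond Definition~\ref{def:machine}. In particular, we drop
the hypotheses (A4) (ergodicity, with an absolutely continuous stationary
measure in the stochastic case) and (A5) (compactness on $L^2$) of \cite{Wyss}.

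All o-minimal structures expand the real field, definability allows parameters,
and $\mathbb C$ is identified with $\RR^2$. The o-minimal structure $\Ran$
defines every analytic function on a compact semialgebraic set, and $\Rae$ is
its o-minimal expansion by the exponential function. We use cell decomposition
and uniform finiteness \cite{vdD}, together with four further results.

\begin{enumerate}[label=\textbf{(R\arabic*)}]
\item\label{R:hennion} (Hennion \cite{Hennion}.) Let $L$ be a bounded operator
on a Banach space, and let $|\cdot|$ be a continuous norm for which the unit
ball of the space is totally bounded. If $\|L^nf\|\le a_n\|f\|+b_n|f|$ for all
$n$ and $f$, then the essential spectral radius of $L$ is at most
$\liminf a_n^{1/n}$.

\item\label{R:bj} (Bandtlow--Jenkinson \cite[Theorem 5.13]{BJ}.) Let
$\Omega\subset\mathbb C^d$ be bounded and open. Let
$Lf=\sum_iw_i\cdot(f\circ F_i)$ be a finite sum, where $w_i\in H^\infty(\Omega)$
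and each $F_i$ maps $\Omega$ holomorphically into a compact subset of $\Omega$.
List the eigenvalues of $L$ on the square-integrable holomorphic functions by
decreasing modulus, with algebraic multiplicity. Then
$|\lambda_n|\le A\exp(-an^{1/d})$ for some $a,A>0$.

\item\label{R:dmm} (van den Dries--Macintyre--Marker \cite[Corollary 5.5]{DMM}.)
If $f:(0,\delta)\to\RR$ is definable in $\Rae$ and has an asymptotic expansion
$\sum_{j\ge0}c_jt^j$ as $t\downarrow0$, then this series has positive radius of
convergence.

\item\label{R:cartwright} (Cartwright \cite{Cartwright}; see
\cite[Theorem 2.2]{BY}.) If $f(z)=\sum a_nz^n$ is holomorphic in the unit disc
and takes each value at most $N$ times, then
$|f(z)|\le C_N(1-|z|)^{-2N}\max_{0\le j\le N}|a_j|$, with $C_N$ depending only
on $N$.
\end{enumerate}

\section{The Characterization Theorem}\label{sec:main}

\begin{theorem}\label{thm:main}
For a sampling machine $\CC$, the following are equivalent.
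\begin{enumerate}[label=\textup{\textbf{(\roman*)}}]
\item \textup{(\textbf{Forgetting})} $\theta<1$.
\item \textup{(\textbf{Spectral collapse})} $\ress(k)\to0$ as $k\to\infty$.
\item \textup{(\textbf{Logical tameness})} Every spectral basin of every passive
extension of $\CC$ is definable in $\Ran$.
\item \textup{(\textbf{Exponential tameness})} Every such basin is definable in
$\Rae$.
\item \textup{(\textbf{Tame forecasts})} The forecast of every analytic
observable is definable in $\Rae$.
\item \textup{(\textbf{Robust o-minimality})} For every sampling machine
obtained from the pair machine by a sufficiently $C^1$-small change of its maps,
the forecast of each polynomial is definable in some o-minimal structure.
\end{enumerate}
If these conditions hold, there is a constant $C$ such that the following are
true for all $0<\epsilon\le\frac12$.
\begin{enumerate}[label=\textup{\textbf{(\alph*)}}]
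\item \textup{(\textbf{Ergodicity})} There is a unique stationary probability
measure $\mu$, and $P^nf\to\int f\,d\mu$ exponentially in $C^1(M)$ for every
$f\in C^1(M)$.
\item \textup{(\textbf{Finite rank})} If $\theta^k<\epsilon$, the spectral
projection $\Pi$ of $P$ on $C^k(M)$ for $\{|\lambda|\ge\epsilon\}$ satisfies
\[
\operatorname{rank}\Pi\le C\log^d(1/\epsilon),\qquad
\|P^n-P^n\Pi\|_{C^k\to C^k}=O(\epsilon^n)\quad(n\to\infty).
\]
\item \textup{(\textbf{Small interfaces})} The basins of any finite list of
modes are unions of cells of one finite cell decomposition, and their boundaries
are Lebesgue null. If $\phi,\psi$ are real modes with eigenvalues of modulus at
least $\epsilon$, and $|\phi|\not\equiv|\psi|$, then
\[
\mathcal H^{d-1}\{s\in M:|\phi(s)|=|\psi(s)|\}\le C\log(1/\epsilon).
\]
\end{enumerate}
If the conditions fail, then $\ress(k)\ge p_*$ for all $k\ge1$. Moreover, for
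every $g\in\Obs$ outside a meagre set, $\Rae$ defines neither $V_g$ nor the
basin of the two-register extension $\CC_g$ in Lemma~\ref{lem:recorder}.
\end{theorem}

\paragraph{Strategy.}
Section~\ref{sec:spectral} determines $\ress(k)$ up to the factor $p_*$.
Section~\ref{sec:logical} shows that forgetting makes modes and forecasts
analytic. Section~\ref{sec:converse} proves the converse: definability continues
all the averages $P^ng$ to one complex neighborhood, Baire's theorem transfers
this to the individual maps $T_w$, and a topological argument turns the
resulting compactness into contraction. Section~\ref{sec:any} treats arbitrary
o-minimal structures and assembles the proof.

\subsection{Spectral Collapse and the Memory Rate}\label{sec:spectral}

Differentiating $P^nf$ exactly $k$ times produces the $k$-th power of $DT_w$.
For large $k$ the most expanding word therefore dominates, however improbable it
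is.

\begin{proposition}[Essential spectral radius]\label{prop:ess}
For every $k\ge1$ we have $p_*\theta^k\le\ress(k)\le\theta^k$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Upper bound.}
The terms of $D^kP^nf$ that involve $D^kf$ sum to
$\sum_{|w|=n}p_w\,(D^kf\circ T_w)(DT_w,\dots,DT_w)$. Since $\sum_wp_w=1$,
\[
\|P^nf\|_{C^k}\le L_n^k\|f\|_{C^k}+C_{n,k}\|f\|_{C^{k-1}},
\]
and \ref{R:hennion} applies.

\textbf{Step 2: Test functions.}
Fix $n$ with $L_n>0$. By analyticity, the maps in $\FF_n$ take pairwise distinct
values at a dense set of points $s\in\inte M$. Fix such an $s$, a map
$F\in\FF_n$, and unit vectors $v,e$ with $DF(s)v=ae$ and $a>0$. Choose
$s_j\to s$ on the line $s+\RR v$ and radii $1\ge\delta_j\to0$ so that the balls
$B(F(s_j),\delta_j)$ are disjoint. Let $\chi$ be a fixed smooth radial function,
supported in the open unit ball and equal to $1$ near $0$. Put
\[
h(z)=\chi(z)\frac{(e\cdot z)^k}{k!},\qquad
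f_j(z)=\delta_j^k\,h\Bigl(\frac{z-F(s_j)}{\delta_j}\Bigr).
\]
The number $c_k=\|h\|_{C^k(\RR^d)}$ does not depend on $e$. Every finite sum
$\sum\alpha_jf_j$ with $|\alpha_j|\le1$ has norm at most $c_k$, so $f_j\to0$
weakly in $C^k(M)$. Hence $\|Rf_j\|_{C^k}\to0$ for every compact operator $R$.

\textbf{Step 3: Lower bound.}
For large $j$, only $F$ contributes to \eqref{eq:iterate} for $f_j$ near $s_j$.
The derivatives of $f_j$ of order less than $k$ vanish at $F(s_j)$, so
\[
\partial_v^kP^nf_j(s_j)=q_F(s_j)\bigl(e\cdot DF(s_j)v\bigr)^k
\longrightarrow q_F(s)a^k\ge p_*^na^k .
\]
Thus $\|P^n-R\|\ge p_*^na^k/c_k$. Taking the supremum over $s,F,v$ gives
$\|P^n-R\|\ge p_*^nL_n^k/c_k$, which also holds if $L_n=0$. Now take $n$-th
roots.
\end{proof}

\subsection{Logical Tameness of Forgetful Machines}\label{sec:logical}

\begin{lemma}[Analyticity]\label{lem:analytic}
Suppose $\theta<1$. Choose $m$ with $L_m<\frac12$ and put $Q=P^m$. For all
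sufficiently small $\rho>0$,
\begin{equation}\label{eq:gain}
\|Qf\|_{M_\rho}\le\tfrac32\|f\|_{M_{\rho/2}}\qquad(f\in H^\infty(M_\rho)),
\end{equation}
and $H^\infty(M_\rho)$ contains every generalized eigenfunction of $P$ in
$C^k(M)$ whose eigenvalue satisfies $|\lambda|>\theta^k$. All modes and all
forecasts are definable in $\Ran$.
\end{lemma}

\begin{proof}
For small $\rho$, the $T_w$ and $p_w$ with $|w|=m$ are holomorphic on $M_\rho$
and satisfy $\|DT_w\|\le\frac12$ and $\sum_{|w|=m}|p_w|\le\frac32$ there. Join a
point of $M_\rho$ to its nearest point in $M$ by a segment. This shows that
$T_w(M_\rho)\subset M_{\rho/2}$, which gives \eqref{eq:gain}. By Montel's
theorem, $Q$ is compact on $H=H^\infty(M_\rho)$.

Let $\lambda$ be an eigenvalue of $P$ on $C^k(M)$ with $|\lambda|>\theta^k$. By
Proposition~\ref{prop:ess}, $\lambda^m$ is an isolated eigenvalue of $Q$ on
$C^k(M)$, and its Riesz projection $\Pi'$ has finite rank. A small circle about
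$\lambda^m$ avoids the spectrum of $Q$ on both spaces, and on that circle the
two resolvents agree on $H$. Hence $\Pi'H\subset H$. Since $H$ is dense in
$C^k(M)$, the subspace $\Pi'H$ is dense in the finite-dimensional range of
$\Pi'$, and so equals it. This range contains the generalized eigenfunctions of
$P$ for $\lambda$. Taking $k$ large shows that every mode lies in $H$.

Given an analytic $g$, shrink $\rho$ so that $g,Pg,\dots,P^{m-1}g\in H$. By
\eqref{eq:gain}, $\|P^ng\|_{M_\rho}=O((3/2)^n)$. So $V_g$ extends
holomorphically to $\{|\beta|<\frac23\}\times M_\rho$.
\end{proof}

\begin{proposition}\label{prop:forward}
If $\theta<1$, then \textup{(iii)--(vi)} and \textup{(a)--(c)} of
Theorem~\ref{thm:main} hold.
\end{proposition}

\begin{proof}
\textbf{Step 1: Definability.}
Consider a passive extension with $\|D_yS_x\|\le\kappa<1$. The derivative of the
map of a word of length $n$ is block triangular. Its diagonal blocks have norms
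at most $L_n$ and $\kappa^n$, and the remaining block has norm
$O(\sum_{j<n}\kappa^{n-1-j}L_j)$. The extension thus has memory rate at most
$\max(\theta,\kappa)<1$. Lemma~\ref{lem:analytic} now gives (iii), (iv) and (v).
The pair machine has the same numbers $L_n$ as $\CC$, and the inequality $L_m<1$
survives $C^1$-small perturbations. So the lemma also gives (vi).

\textbf{Step 2: Ergodicity.}
Let $P\phi=\lambda\phi$ with $0\ne\phi\in C^1(M)$ and $|\lambda|=1$. If $|\phi|$
is maximal at $s$, then $\phi(T_ws)=\lambda^{|w|}\phi(s)$ for every $w$. We have
$\diam T_w(M)\le L_{|w|}\diam M\to0$. Comparing $T_x^n(s)$ with $T_x^n(T_xs)$
therefore gives $\lambda=1$. For real $\phi$, comparing the images of a maximum
point and a minimum point shows that $\phi$ is constant. Since
$\|Pf\|_\infty\le\|f\|_\infty$, there is no nontrivial Jordan block at $1$ and
no eigenvalue of modulus greater than $1$. As $\ress(1)<1$, the iterates $P^nf$
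converge exponentially to a constant. This constant is a positive normalized
linear functional of $f$, and (a) follows.

\textbf{Step 3: Rank.}
The operator $P(1-\Pi)$ has spectral radius less than $\epsilon$. By
Lemma~\ref{lem:analytic}, the range of $\Pi$ lies in $H^\infty(M_\rho)$, and the
eigenvalues of $Q$ on it have modulus at least $\epsilon^m$. If its dimension is
$r$, then \ref{R:bj} gives $\epsilon^m\le A\exp(-ar^{1/d})$. This proves (b).

\textbf{Step 4: Interfaces.}
The first sentence of (c) follows from cell decomposition in $\Ran$. For the
second, let $f$ be either of the nonzero functions $\phi\pm\psi$. Let
$\tau,\tau'$ be the eigenvalues of $Q$ for $\phi,\psi$. Their moduli lie in
$[\epsilon^m,1]$, and $\tau\tau'f=(\tau+\tau')Qf-Q^2f$. By \eqref{eq:gain},
\[
\|f\|_{M_\rho}\le6\,\epsilon^{-2m}\|f\|_{M_{\rho/2}} .
\]
Lemma~\ref{lem:zeros} in the appendix then bounds the area of
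$\{f=0\}\cap M$ by $C\log(1/\epsilon)$.
\end{proof}

\subsection{From Logical Tameness to Forgetting}\label{sec:converse}

In this subsection $\theta$ is arbitrary. We first build a single basin that
encodes all the functions $P^ng$. The construction uses a register that squares
itself at each step, and so decays fast enough to absorb any expansion of the
machine.

\begin{lemma}[A basin that records the future]\label{lem:recorder}
Let $g\in\Obs$ and $0<\lambda<1$, and let $\gamma>0$ be sufficiently small. The
maps
\[
(s,b,y)\mapsto\bigl(T_x(s),\ b^2,\ \lambda y+\gamma b\,g(s)\bigr)
\]
define a passive extension $\CC_g$ on
$M\times[-\frac14,\frac14]\times[-2,2]$. It has the mode
\[
\phi=y+W(s,b),\qquad
W(s,b)=\gamma\sum_{n\ge0}\lambda^{-n-1}\,b^{2^n}\,P^ng(s),
\]
with eigenvalue $\lambda$. Any structure that defines the basin
$\{|\phi|\le1\}$ of the list $(1,\phi)$ also defines $W$.
\end{lemma}

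\begin{proof}
For small $\gamma$ the maps take values in the interior, and their derivative in
$(b,y)$ has norm at most $\max(\frac12,\lambda)+\gamma\sup_M|g|<1$. For fixed
$k$, the norm $\|P^ng\|_{C^k}$ grows at most exponentially in $n$, whereas
$\|b^{2^n}\|_{C^k}=O(2^{nk}4^{-2^n})$. So the series converges in every $C^k$.

The transfer operator of $\CC_g$ sends $y$ to $\lambda y+\gamma bg$, and it sends
$b^{2^n}P^ng$ to $b^{2^{n+1}}P^{n+1}g$. It therefore sends $W$ to
$\lambda W-\gamma bg$, and $\phi$ to $\lambda\phi$. Finally, $|W|<1$ for small
$\gamma$, so the fiber of the basin over $(s,b)$ is $[-1-W,\,1-W]$.
\end{proof}

Fix a compact convex set $K\subset\inte M$ whose interior contains
$\bigcup_xT_x(M)$. For $j\ge1$, let $E_j$ be the set of $g\in\Obs$ such that,
for every $n\ge0$, the function $P^ng|_K$ extends holomorphically to $K_{1/j}$
with modulus at most $j^{2^n}$. What matters here is that the neighborhood does
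not depend on $n$.

\begin{lemma}[Uniform continuation]\label{lem:continuation}
Let $g\in\Obs$. If $V_g$ or the function $W$ above is definable in $\Rae$, then
$g\in E_j$ for some $j$.
\end{lemma}

\begin{proof}
\textbf{Step 1: A convergent Taylor series.}
Fix $s_0\in K$. Let $G(s,b)$ be whichever of $W(s,b)$ and $V_g(b,s)$ is
definable, with $b$ real. For each $k$, the series for $G$ converges in $C^k$ on
some neighborhood of $(s_0,0)$. For $V_g$ this is because $P$ is bounded on
$C^k(M)$. So $G$ has a formal Taylor series $\sum_iH_i$ at $(s_0,0)$, with $H_i$
homogeneous of degree $i$, and it can be computed term by term.

For each $v\in\RR^{d+1}$, the definable function $t\mapsto G((s_0,0)+tv)$ has
the asymptotic expansion $\sum_iH_i(v)t^i$. By \ref{R:dmm},
$\sup_{i\ge1}|H_i(v)|^{1/i}<\infty$. By Baire's theorem there are a real cube
and a constant $C$ with $|H_i|\le C^i$ on the cube for all $i\ge1$.

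By Bernstein's growth inequality, a polynomial of degree at most $i$ that is
bounded by $1$ on a fixed real interval is bounded on the unit disc by the
$i$-th power of a constant. Apply this in each variable, and then use Cauchy's
estimates. With a larger $C$, every coefficient of $H_i$, $i\ge1$, has modulus
at most $C^i$.

\textbf{Step 2: Reading off $P^ng$.}
The coefficient of $b^{2^n}(s-s_0)^\alpha$ in $W$ is
$\gamma\lambda^{-n-1}\partial^\alpha P^ng(s_0)/\alpha!$. The coefficient of
$b^n(s-s_0)^\alpha$ in $V_g$ is $\partial^\alpha P^ng(s_0)/\alpha!$. In either
case, after enlarging $C$,
\[
|\partial^\alpha P^ng(s_0)|/\alpha!\le C^{\,2^n+|\alpha|}
\qquad\text{for all }n,\alpha .
\]
So the Taylor series of $P^ng$ converges on a complex ball about $s_0$ whose
radius does not depend on $n$, and its sum has modulus at most $2^dC^{2^n}$. We
take the ball so small that its real points lie in $\inte M$. At those points
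the sum equals the analytic function $P^ng$.

Cover $K$ by finitely many such balls. If two of them meet, their intersection
is convex and contains a nonempty open subset of $\RR^d$, so the two extensions
agree. The union of the balls contains $K_{1/j}$ for large $j$.
\end{proof}

The average $P^ng$ might be regular only because of cancellation between words.
The next lemma shows that this cannot happen for a large set of observables.

\begin{lemma}[Separating the words]\label{lem:separate}
If $\bigcup_jE_j$ is not meagre in $\Obs$, then there is a neighborhood
$U=K_\delta$ to which every $T_w|_K$ extends holomorphically, with values in
$\overline{M_{\rho_0}}$.
\end{lemma}

\begin{proof}
Each $E_j$ is convex and symmetric, and it is closed by Montel's theorem. So
some $E_j$ contains a ball about $0$. Put $U=K_\delta$ with
$\delta=\min(1/j,\rho_0)$. Every $g\in H^\infty(M_{\rho_0})$ equals $g_1+ig_2$
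with $g_1,g_2\in\Obs$ of norm at most that of $g$. Hence there are constants
$C_n$ such that the extension of $P^ng|_K$ satisfies
\begin{equation}\label{eq:uniform}
\|P^ng\|_U\le C_n\|g\|_{M_{\rho_0}}\qquad(g\in H^\infty(M_{\rho_0})).
\end{equation}

We prove the lemma by induction on $n=|w|$, the case $n=0$ being clear. Assume
it for words shorter than $n$. Since $T_x$ and $p_x$ are holomorphic on
$M_{2\rho_0}$, all $F\in\FF_n$ and all $q_F$ extend holomorphically to $U$. For
entire $g$, formula \eqref{eq:iterate} then holds on $U$ by the identity
theorem.

Suppose that $F_0(z)\notin\overline{M_{\rho_0}}$ for some $F_0\in\FF_n$ and
$z\in U$. After moving $z$ slightly, we may assume that $q_{F_0}(z)\ne0$ and
that the points $F(z)$, $F\in\FF_n$, are distinct. Choose a polynomial $h$ equal
to $1$ at $F_0(z)$ and to $0$ at the other points $F(z)$. By convexity there are
$c>0$ and a complex affine function $\ell$ with $\ell(F_0(z))=0$ and
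$\operatorname{Re}\ell\le-c$ on $M_{\rho_0}$. For $g_t=he^{t\ell}$ we get
\[
P^ng_t(z)=q_{F_0}(z)\ne0\ \text{ for all }t,\qquad
\|g_t\|_{M_{\rho_0}}\to0\ \text{ as }t\to+\infty .
\]
This contradicts \eqref{eq:uniform}.
\end{proof}

Cauchy's estimates now give $\theta\le1$. The critical value is excluded by
topology.

\begin{lemma}[Compactness forces contraction]\label{lem:semigroup}
If all $T_w|_K$ extend to a uniformly bounded family of holomorphic maps on
$U=K_\delta$, then $\theta<1$.
\end{lemma}

\begin{proof}
\textbf{Step 1: A compact semigroup.}
Let $S$ be the closure of $\{T_w:|w|\ge1\}$ under locally uniform convergence on
$U$. It is compact by Montel's theorem. Restriction to $K$ is continuous and
injective on $S$, so it identifies $S$ with the closure of $\{T_w|_K:|w|\ge1\}$
in $C(K,K)$. Thus $S$ is a compact topological semigroup under composition.
Convergence in $S$ implies $C^1$ convergence on $K$, and every element maps $K$
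into the compact set $\bigcup_xT_x(M)\subset\inte K$.

\textbf{Step 2: Idempotents are constant.}
Let $e\in S$ satisfy $e\circ e=e$. Then $e$ is a smooth retraction of $\inte K$
onto $e(K)$. The image of a smooth retraction of a connected open set is a
submanifold without boundary. This submanifold is compact, and it is
contractible because it is a retract of a convex set. A closed manifold of
positive dimension has nonzero top homology mod $2$, so $e(K)$ is a point.

\textbf{Step 3: Every infinite word contracts.}
Given $x_1x_2\cdots$, put $F_n=T_{x_1\cdots x_n}$, and choose $n_1<n_2<\cdots$
with $F_{n_i}\to F$ in $S$. We have $F_{n_{i+1}}=G_i\circ F_{n_i}$ with
$G_i\in S$, so any limit point $G$ of $(G_i)$ satisfies $G\circ F=F$. Hence
$\{G\in S:G\circ F=F\}$ is a nonempty compact semigroup, and it therefore
contains an idempotent $e$. By Step 2, $F=e\circ F$ is constant. So
$\sup_K\|DF_{n_i}\|\to0$.

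\textbf{Step 4: Uniformity.}
Call a nonempty word $w$ \emph{good} if $\sup_K\|DT_w\|\le\frac12$. Every
infinite word has a good prefix. By K\"onig's lemma there is $n_0$ such that
every word of length $n_0$ has one. A word of length $n$ therefore splits into
at least $\lfloor n/n_0\rfloor$ good words and a remainder shorter than $n_0$.
Each $T_x$ maps $M$ into $K$, so the chain rule gives $L_n=O(2^{-n/n_0})$.
\end{proof}

\begin{proposition}\label{prop:converse}
If $\theta\ge1$, then for all $g\in\Obs$ outside a meagre set, $\Rae$ defines
neither $V_g$ nor the basin of Lemma~\ref{lem:recorder}.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:separate} and~\ref{lem:semigroup}, the set $\bigcup_jE_j$ is
meagre. For $g$ outside it, apply Lemmas~\ref{lem:recorder}
and~\ref{lem:continuation}.
\end{proof}

\paragraph{Interpretation.}
The eigenvalue $\lambda$ in Lemma~\ref{lem:recorder} may be as close to $1$ as
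we please. The loss of tameness is thus visible in an arbitrarily slow mode, and
a generic observable reveals it.

\subsection{Arbitrary O-Minimal Structures and the Equivalence}\label{sec:any}

Result \ref{R:dmm} does not hold in every o-minimal structure. In general we use
uniform finiteness instead, and we prevent cancellation by measuring the
distance between two runs. For small $\eta\ge0$, the maps
\[
(s,s')\mapsto\bigl(T_xs,\ T_xs+(1+\eta)(T_xs'-T_xs)\bigr),
\]
with probabilities $p_x(s)$, define a sampling machine $\CC^\eta$ on
$M\times M$. As $\eta\to0$ they converge in $C^1$ to the maps of the pair
machine $\CC^0$.

\begin{proposition}\label{prop:any}
Let $k\ge1$. If the forecast of $|s-s'|^{2k}$ for $\CC^\eta$ is definable in
some o-minimal structure, then $p_*\bigl((1+\eta)\theta\bigr)^{2k}\le4$.
\end{proposition}

\begin{proof}
Let $\Delta_w(s,s')$ be the second component minus the first after reading $w$.
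For $|w|=n$ and $s\in\inte M$, induction on $n$ gives
\begin{align*}
|\Delta_w(s,s')|&\le\bigl((1+\eta)L_1\bigr)^n|s-s'|,\\
\Delta_w(s,s+tv)&=t(1+\eta)^nDT_w(s)v+o(t)\qquad(t\to0).
\end{align*}
The forecast is $f_{s,s'}(\beta)=\sum_na_n\beta^n$, where
$a_n=\sum_{|w|=n}p_w(s)|\Delta_w(s,s')|^{2k}$.

The sets $\{|\beta|<\frac12:f_{s,s'}(\beta)=c\}$ form a definable family in
$(s,s',c)$. So each has at most $N$ components, for some fixed $N$. A
nonconstant $f_{s,s'}$ therefore takes each value at most $N$ times. This
remains true with multiplicities, as one sees by perturbing $c$. Apply
\ref{R:cartwright} to $z\mapsto f_{s,s'}(z/2)$, and then Cauchy's estimate on
$|\beta|=\frac14$. We obtain
\[
a_n\le C4^n\max_{j\le N}a_j\le C'4^n|s-s'|^{2k},
\]
with $C,C'$ independent of $n,s,s'$. The same bound is trivial when $f_{s,s'}$
is constant.

All terms of $a_n$ are nonnegative, so
$p_*^n|\Delta_w(s,s')|^{2k}\le C'4^n|s-s'|^{2k}$ for each $w$ of length $n$.
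Letting $s'\to s$ gives $p_*^n\bigl((1+\eta)^nL_n\bigr)^{2k}\le C'4^n$. Now take
$n$-th roots.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:ess} gives (i)$\Leftrightarrow$(ii), and it gives
$\ress(k)\ge p_*$ when $\theta\ge1$. Proposition~\ref{prop:forward} shows that
(i) implies (iii)--(vi) and (a)--(c). Clearly (iii) implies (iv).
Proposition~\ref{prop:converse} gives the last assertion of the theorem. Since
$\Obs$ is not meagre in itself, it also shows that each of (iv) and (v) implies
(i). Finally, if (vi) holds, then Proposition~\ref{prop:any} applies for some
$\eta>0$ and all $k$. Letting $k\to\infty$ gives $(1+\eta)\theta\le1$, and hence
(i).
\end{proof}

\paragraph{Interpretation.}
The perturbation in (vi) is used only at $\theta=1$. If $\theta>1$, the
unperturbed pair machine already has an explicit forecast that no o-minimal
structure defines: that of $|s-s'|^{2k}$, for any $k$ with $p_*\theta^{2k}>4$.

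\section{Examples and Counterexamples}\label{sec:examples}

\subsection{The Original Hypotheses}

The SCT assumes a compact state space (A1), a $C^1$ and Lipschitz transition map
(A2, A3), and the conditions (A4) and (A5) recalled above.

\begin{proposition}\label{prop:noncompact}
Let $\mu$ be a stationary probability measure of a sampling machine. If $P$ is
compact on $L^2(\mu)$, then $\mu$ has finite support. In particular, $\mu$ is
not absolutely continuous.
\end{proposition}

\begin{proof}
For $f\ge0$ we have $(Pf)^2\ge\sum_xp_x^2\,(f\circ T_x)^2\ge p_*P(f^2)$, so
$\|Pf\|_2^2\ge p_*\|f\|_2^2$. If the support is infinite, there are infinitely
many disjoint sets of positive measure. Their normalized indicators tend weakly
to $0$, but their images do not tend to $0$ in norm.
\end{proof}

Where (A1)--(A5) do hold, they do not give tameness, even if we also require the
kernel to be definable.

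\begin{proposition}[A semialgebraic counterexample]\label{prop:counter}
For each $0<\kappa\le\frac12$ there is a continuous state machine on $[-1,1]$
satisfying \textup{(A1)--(A5)} with the following properties. Its transition
density is continuous, positive and semialgebraic. Its leading eigenvalues
$1=\lambda_1>\lambda_2>0$ are simple, and $|\lambda_3|\le\kappa\lambda_2$.
Neither basin of the two leading $L^2$-normalized eigenfunctions agrees almost
everywhere with a set definable in an o-minimal structure.
\end{proposition}

\begin{proof}
\textbf{Step 1: An oscillating function.}
Let $\nu$ be normalized Lebesgue measure on $[-1,1]$. Put
\[
\omega(s,t)=\operatorname{sgn}(st)\bigl(\min(2|s|-|t|,\,2|t|-|s|)\bigr)_+,
\qquad
q(s)=\operatorname{sgn}(s)\bigl(|s|-\tfrac1{10}\bigr)_+ .
\]
Both are continuous and piecewise linear, and $|\omega|\le1$. The operator
$Bf=\int\omega(\cdot,t)f(t)\,d\nu(t)$ kills even functions and has odd functions
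as values. Its norm is at most $1$ on both $C[-1,1]$ and $L^2(\nu)$. So
\begin{equation}\label{eq:osc}
v+\kappa Bv=\kappa q
\end{equation}
has a continuous odd solution $v$ with $|v|<1$. For $0<s\le\frac12$ we have
$Bv(s)=\int_{s/2}^{2s}\omega(s,t)v(t)\,dt$, and $\omega(s,t)>0$ for $s/2<t<2s$.

We claim that $\{v>0\}\cap[-\frac14,\frac14]$ does not agree almost everywhere
with a finite union of intervals. Suppose it does. Since $v$ is odd,
$\operatorname{sgn}v$ then agrees almost everywhere with a step function on
$[0,\frac14]$. By \eqref{eq:osc} at $s=\frac18$, this step function is not
almost everywhere zero. Let $(a,a+\delta)$ be its first nonzero step, so that
$v=0$ on $[0,a]$.

If $a=0$, then for small $s>0$ we have $Bv(s)\ne0$, $v(s)Bv(s)\ge0$ and
$q(s)=0$. This contradicts \eqref{eq:osc}. If $a>0$, take $s=\frac a2+h$ with
$h>0$ small. Then $v(s)=0$, so $q(s)=\int_a^{a+2h}\omega(s,t)v(t)\,dt$. Here
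$0<\omega\le2h$, and therefore $0<|q(\frac a2+h)|\le4h^2$ for all small $h>0$.
No piecewise linear function behaves in this way. This proves the claim.

\textbf{Step 2: The machine.}
Let $c=(1+\|v\|_2^2)^{1/2}\in[1,\sqrt2)$. Consider the even, continuous,
piecewise linear functions of mean zero that equal $c$ on $[-\frac14,\frac14]$.
They form a convex set on which the squared $L^2$ norm is unbounded and has
infimum $c^2/3<1$. So one of them, $e$, has norm $1$. Choose $0<\lambda<1$ so
small that
\[
k(s,t)=1+\lambda\bigl[(e(s)+\kappa q(s))\,e(t)-\kappa\,\omega(s,t)\bigr]
\ \ge\ \tfrac12 .
\]
The $\nu$-integral of $k$ in either variable is $1$.

Take a vocabulary of two tokens, and identify the distributions on it affinely
with $[-1,1]$. In the notation of \cite{Wyss}, let $T(s,u)=u$ and $O(s)=s$, and
let the policy draw $u$ with density $k(s,\cdot)$. Then (A1)--(A3) are
immediate. Condition (A4) holds with $\mu=\nu$ because $k\ge\frac12$, and (A5)
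holds because $k$ is bounded.

\textbf{Step 3: The basins.}
The odd functions form an invariant subspace, on which $P=-\lambda\kappa B$. On
the quotient, $P$ has rank two and nonzero eigenvalues $1$ and $\lambda$. This
gives the assertions about the spectrum. By \eqref{eq:osc},
$P(e+v)=\lambda(e+v)$, and $\|e+v\|_2=c$. So the normalized eigenfunctions are
$\phi_1=1$ and $\phi_2=(e+v)/c$.

On $[-\frac14,\frac14]$ we have $\phi_2=1+v/c>0$, so the basin
$\{|\phi_2|>1\}$ coincides there with $\{v>0\}$. By Step 1, neither this basin
nor its complement agrees almost everywhere with a finite union of intervals.
\end{proof}

\subsection{Sharpness of the Theorem}

\begin{example}[The bounds are optimal]
Let $T(s)=s/2$ on the unit ball, and let $\epsilon=2^{-n}$. Nonzero homogeneous
polynomials of degree $j$ are modes with eigenvalue $2^{-j}$, so the rank in (b)
is at least $\binom{n+d}{d}$. For $d\ge2$, the real and imaginary parts of
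$(s_1+is_2)^n$ have equal modulus on $2n$ hyperplanes through $0$. So the order
in (c) is attained as well.
\end{example}

\begin{example}[Extensions are needed]
Let $T(s)=\tanh(as)$ on $[-1,1]$ with $a>1$. Then $\theta=a$, and the fixed
points are $0$ and two attracting points $\pm s_*$. We check that every mode is
constant, so that the basins of this machine itself are trivial.

Let $\phi\circ T=\lambda\phi$. If $|\lambda|=1$, convergence of all orbits
forces $\lambda=1$, and continuity at $0$ makes $\phi$ constant. Suppose
$0<|\lambda|<1$. Then $\phi=0$ on $[-s_*,s_*]$, because $T$ maps this interval
onto itself. So $\phi$ is flat at $\pm s_*$. For $|s|>s_*$ the orbit converges
exponentially to $\pm s_*$, so $\lambda^n\phi(s)=\phi(T^ns)$ decays faster than
every exponential. Hence $\phi\equiv0$.
\end{example}

\begin{example}[Analyticity and the interior condition are needed]
Let $h(s)=e^{-1/s^2}\sin(1/s)$, with $h(0)=0$. The smooth map
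$T(s,y)=(0,(y+h(s))/2)$ on $[-1,1]\times[-2,2]$ has $\theta=\frac12$ and the
mode $\phi=y+h(s)$. The basin $\{|\phi|\le1\}$ meets the line $y=1$ in
infinitely many components. Next, a rotation of the closed disc is analytic but
does not map the disc into its interior. All its forecasts are analytic,
although $\theta=1$.
\end{example}

\section{Related Work}\label{sec:related}

\subsection{Continuous State Machines and Recurrent Networks}

The framework, the definition of basins and the proposal that collapse and
tameness should be equivalent are due to Wyss \cite{Wyss}. The condition
$\theta<1$ is an exponential form of the echo state property of recurrent
networks \cite{Jaeger,GO}. We know of no earlier characterization of it by
definability.

\subsection{Transfer Operators}

Compactness on holomorphic functions and upper bounds for the essential spectral
radius on $C^k$ go back to Ruelle \cite{Ruelle76,Ruelle89}. Gundlach and
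Latushkin \cite{GL} found exact formulas for that radius for expanding maps, and
Proposition~\ref{prop:ess} is an analogue that allows overlapping and
noncontracting branches. The rank bound in (b) and its sharpness come from Fried
\cite{Fried} and Bandtlow and Jenkinson \cite{BJ}. Unique ergodicity as in (a)
is also classical \cite{BDEG}. These works take contraction of the branches,
uniform or on average, as a hypothesis. In Sections~\ref{sec:converse}
and~\ref{sec:any} it is the conclusion.

Colbrook, Moldenhauer, Philipp, Schaller and Worthmann \cite{CMPSW} recently
characterized boundedness and compactness of Koopman operators on several
function spaces. Proposition~\ref{prop:noncompact} is an elementary observation
of that kind.

\subsection{Holomorphic Iteration}

The closest precedent for Lemmas~\ref{lem:separate} and~\ref{lem:semigroup} is
the work of Bonet and Doma\'nski \cite{BD}. They characterize power boundedness
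of a single composition operator on real-analytic functions by the existence of
invariant complex neighborhoods. The use of a limiting retraction is standard in
holomorphic iteration \cite{Abate}. In our setting the operator averages over
many words, its powers are not assumed bounded, and the hypothesis is a logical
one.

\subsection{O-Minimal Geometry and Zero Sets}

Divergent expansions were used to prove undefinability in \cite{DMM}. The
passage from convergence on lines to convergence in several variables goes back
to Zorn and Ree \cite{Zorn,Ree}. Domination of Taylor coefficients in definable
families appears in \cite{CPW,BN}, and Proposition~\ref{prop:any} applies that
principle in the discount variable. The method of bounding zero sets by complex
growth is due to Donnelly and Fefferman \cite{DF}; see also \cite{LM}.

\section{Discussion}\label{sec:discussion}

\paragraph{The cost of memory.}
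Suppose that two initial states stay a fixed distance apart along some infinite
text. Then $\theta\ge1$, and every condition of Theorem~\ref{thm:main} fails. An
analytic machine that can store even one bit indefinitely therefore has neither
spectral collapse nor logical tameness in the senses above. Slow forgetting does
not suffice either. All orbits of $s\mapsto\tanh s$ converge uniformly to $0$,
yet $\theta=1$.

\paragraph{Scope.}
Theorem~\ref{thm:main} concerns finitely many analytic update maps with positive
probabilities. It does not cover truncated sampling, nonanalytic activations, or
controls drawn from a continuous distribution.

\paragraph{An open question.}
We do not know whether $\Rae$ can be replaced in (iv) by an arbitrary o-minimal
structure. For arbitrary structures, our equivalence is the one in (vi), which
uses forecasts of the pair machine in place of basins.

\appendix
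\section{Complex Growth and the Area of Zero Sets}

For completeness we prove the form of the Donnelly--Fefferman estimate used in
Proposition~\ref{prop:forward}.

\begin{lemma}\label{lem:zeros}
Let $f\in H^\infty(M_\rho)$ be nonzero, and suppose that
$\|f\|_{M_\rho}\le e^N\|f\|_{M_{\rho/2}}$. Then
$\mathcal H^{d-1}(\{f=0\}\cap M)\le CN$, where $C$ depends only on $M$ and
$\rho$.
\end{lemma}

\begin{proof}
Normalize so that $\|f\|_{M_\rho}=1$, and put $Z=\{f=0\}\cap M$.

\textbf{Step 1: Points where $f$ is not small.}
Choose small closed cubes $J_0,\dots,J_d\subset M$ about the vertices of a
nondegenerate simplex. There is $c>0$ such that every affine hyperplane is at
distance at least $c$ from one of these cubes. The two-constants theorem,
applied one variable at a time, propagates a bound on $J_l$ to a small complex
polydisc about its center. Applied on the complex lines through that center, it
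propagates the bound to $M_{\rho/2}$. Thus
$\|f\|_{M_{\rho/2}}\le\|f\|_{J_l}^\alpha$, with $\alpha>0$ independent of $f$.
So there are points $a_l\in J_l$ with $|f(a_l)|\ge e^{-N/\alpha}$.

\textbf{Step 2: Zeros on lines.}
For a real unit vector $v$, let $I=\{t\in\RR:a_l+tv\in M\}$, and let
$D\subset\mathbb C$ be the $\rho$-neighborhood of this interval. The function
$t\mapsto f(a_l+tv)$ is holomorphic and bounded by $1$ on $D$. By Harnack's
inequality, the Green function $G_D(0,t)$ has a positive lower bound on $I$ that
depends only on $\diam M/\rho$. By the Poisson--Jensen inequality, its sum over
the zeros is at most $-\log|f(a_l)|\le N/\alpha$. So every line through $a_l$
meets $Z$ in at most $CN$ points. This settles the case $d=1$.

\textbf{Step 3: Area.}
Let $d\ge2$. The set $Z$ is definable in $\Ran$ and has empty interior, so it is
a finite disjoint union of $C^1$ manifolds of dimension at most $d-1$. On those
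of dimension $d-1$, let $Z_l$ be the set of points whose affine tangent
hyperplane is at distance at least $c$ from $a_l$. The sets $Z_l$ cover $Z$ up
to an $\mathcal H^{d-1}$-null set. On $Z_l$, the radial projection
$z\mapsto(z-a_l)/|z-a_l|$ to the unit sphere has Jacobian at least
$c/(\diam M)^d$, and by Step 2 it is at most $CN$-to-one. The area formula gives
$\mathcal H^{d-1}(Z_l)\le C'N$.
\end{proof}

\end{document}
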